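# Symmetry in Weighted Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted Frobenius norm, the low-rank matrices closest to a symmetric matrix can all be nonsymmetric, even when the weights are symmetric. We determine, in rank one and in corank one, the weights for which this never happens. In rank one the weight matrix must be Lorentzian, and this leads to a weighted version of Banach's theorem on symmetric tensors. In corank one its entrywise inverse must be positive semidefinite. We also give exact criteria for local minima, and we settle all ranks for block weights.

## 1. Introduction

A *weight matrix* in this paper is a symmetric $n\times n$ matrix $\Lambda=(\lambda_{ij})$ with positive entries. Given a real symmetric matrix $U$ and an integer $1\le r\le n-1$, we consider the problem

$$
\text{minimize}\quad \|X-U\|_\Lambda^2=\sum_{i,j}\lambda_{ij}(x_{ij}-u_{ij})^2\quad\text{subject to}\quad X\in\mathbb R^{n\times n},\ \operatorname{rank}(X)\le r. \tag{1.1}
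$$

The matrix $X$ is not required to be symmetric. For unit weights, the Eckart–Young Theorem provides a symmetric solution anyway, by truncating the spectral decomposition of $U$. Ottaviani, Spaenlehauer and Sturmfels [11] describe this as a best-case scenario for structured low-rank approximation, and they note that few linear spaces of matrices behave so well. We keep the linear space fixed and vary the norm: *which weights preserve symmetry?*

The question has a global and a local version. We say that $\Lambda$ satisfies

- $(\mathrm G_r)$ if, for every symmetric $U$, some global minimum of (1.1) is symmetric;
- $(\mathrm L_r)$ if, for every symmetric $U$, every strict local minimum of (1.1) is symmetric.

The words "some" and "strict" are needed already for unit weights, where $U=\operatorname{diag}(1,-1)$ has a circle of best rank one approximations.

Property $(\mathrm G_r)$ matters for exact solutions. For $r=1$ or $r=n-1$ and $n=3,4,5$, the generic Euclidean distance degree is $39,284,2205$ for general matrices, but only $13,40,121$ for symmetric ones [11, §§2–3]. Under $(\mathrm G_r)$ it suffices to solve the smaller problem.

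Call $\Lambda$ *Lorentzian* if it has exactly one positive eigenvalue. Write $M=(\mu_{ij})$ for the matrix with entries $\mu_{ij}=1/\lambda_{ij}$. Our answers are as follows.

| Property | Necessary and sufficient condition |
|---|---|
| $(\mathrm G_1)$, and also $(\mathrm L_1)$ | $\Lambda$ is Lorentzian |
| $(\mathrm G_{n-1})$ | $M$ is positive semidefinite |
| $(\mathrm L_{n-1})$ | $\sum\mu_{ij}\operatorname{tr}(A_iA_jA_iA_j)\ge0$ for all real traceless $2\times2$ matrices $A_1,\dots,A_n$ |
| $(\mathrm G_r)$ for $2\le r\le n-2$, when every row of $\Lambda$ is repeated | $\Lambda$ has rank one |

For $2\le r\le n-2$ and arbitrary weights we do not have a classification.

The closest earlier results concern unit weights. Banach [1] proved that a symmetric tensor has a symmetric best rank one approximation, and Friedland [4] treated partial symmetry. Ten Berge and Kiers [13] showed that symmetry can break at global minima of unweighted three-way models. Rump [12] compared structured and unstructured distances to singularity, for normwise and componentwise perturbations. We know of no earlier characterization of the weights that preserve symmetry.

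Section 2 treats rank one, for matrices and for tensors. In the tensor case the good weights are the Lorentzian polynomials of Brändén and Huh [3]. Section 3 is about the nearest singular matrix, where the local and global criteria agree only for $n\le4$. Section 4 deals with the ranks in between. Two examples show what can occur.

**Example 1.** The data and the weights in [11, Example 2] are symmetric, yet four of the seven local minima listed there are not. The weight matrix
$$
\Lambda=\begin{bmatrix}9&6&1\\6&1&9\\1&9&6\end{bmatrix}
$$
has eigenvalues $16,7,-7$, so symmetry must also break globally for suitable data. Indeed, take $r=1$ and the sum of matrix units $U=E_{13}+E_{31}$. The global minima are $E_{13}$ and $E_{31}$, with value $1$. The best symmetric matrix has value $2-2/(1+\sqrt{54})\approx1.76$. ◇

**Example 2.** Bapat [2] proved that $M$ is positive semidefinite whenever $\Lambda$ is Lorentzian. Hence $(\mathrm G_1)$ implies $(\mathrm G_{n-1})$. Now consider
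$$
\begin{bmatrix}1&2&16\\2&1&2\\16&2&1\end{bmatrix},\qquad
\begin{bmatrix}1&1&2&2\\1&1&2&2\\2&2&1&1\\2&2&1&1\end{bmatrix},\qquad
\operatorname{circ}(3,5,150,150,5).
$$
The first matrix satisfies $(\mathrm G_2)$ but not $(\mathrm G_1)$. The second satisfies $(\mathrm G_1)$ and $(\mathrm G_3)$ but not $(\mathrm G_2)$. For the $5\times5$ circulant, every nearest singular matrix to a symmetric matrix is symmetric, but nonsymmetric strict local minima occur. ◇

## 2. Lorentzian Weights

We write $*$ for the entrywise product, $x^2=x*x$, and $\mathbf 1$ for the all-one vector. We set $\Lambda(s,t)=s^T\Lambda t$ and $\Lambda(s)=\Lambda(s,s)$, and likewise for $M$. Then
$$\langle xy^T,pq^T\rangle_\Lambda=\Lambda(x*p,\,y*q),$$
and symmetric matrices are orthogonal to skew-symmetric ones.

Two reductions will be used throughout.

- *Scaling.* Replacing $\Lambda$ by $D\Lambda D$, with $D$ positive diagonal, affects neither $(\mathrm G_r)$ nor $(\mathrm L_r)$. This follows from the substitution $X\mapsto D^{1/2}XD^{1/2}$.
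- *Restriction.* If $U$ vanishes outside a principal submatrix, then so does every global minimum, because setting rows and columns to zero does not increase rank. In particular, $(\mathrm G_r)$ passes to principal submatrices.

**Proposition 2.1.** *Let $\Lambda$ be Lorentzian, $U$ symmetric and $r=1$. Suppose $X=c\,xy^T$ is a local minimum, where $c\neq0$ and $x,y$ are linearly independent. Then $X$ is not strict. Moreover, there is a vector $z=ax+by$ with $a,b>0$ such that a multiple of $zz^T$ has the same distance to $U$ as $X$.*

*Proof.* Let $R=[x\ y]$ and $F(Y)=\|RYR^T-U\|_\Lambda^2$ for $2\times2$ matrices $Y$. Write $Y=S+k\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ with $S$ symmetric. Then
$$\det Y=\det S+k^2,\qquad F(Y)=F(S)+\nu k^2,\qquad\text{where }\nu=\|xy^T-yx^T\|_\Lambda^2.$$
On the cone $\det Y=0$, the function $F$ therefore equals the quadratic polynomial $L(S)=F(S)-\nu\det S$.

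The matrix $X$ corresponds to a point $(S_0,k)$ with $k=c/2\ne0$. Near this point the cone is a graph over $S$. Thus $S_0$ is a local minimum of $L$, and
$$L(S_0+Z)-L(S_0)=\|RZR^T\|_\Lambda^2-\nu\det Z\ \ge\ 0\quad\text{for all symmetric }Z. \tag{2.1}$$

Put $v=\Lambda\mathbf 1$. Since $\Lambda$ is Lorentzian, it is negative semidefinite on $v^\perp$. Choose a basis $p,q$ of $\operatorname{span}(x,y)$ whose vectors are orthogonal and of equal length for the inner product $\operatorname{diag}(v)$. Scale it so that $pq^T-qp^T=\pm(xy^T-yx^T)$. Then $pp^T+qq^T=RZR^T$, where $Z$ is positive definite and $\det Z=1$. Both $p^2-q^2$ and $p*q$ lie in $v^\perp$. For this $Z$, the quantity in (2.1) is
$$\|pp^T+qq^T\|_\Lambda^2-\|pq^T-qp^T\|_\Lambda^2=\Lambda(p^2-q^2)+4\Lambda(p*q)\le0.$$
Hence $L$ is constant on the line $S_0+tZ$, and $X$ is not strict.

Since $\det S_0<0<\det Z$, this line contains singular matrices at two values $t_-<0<t_+$. There $F=L=L(S_0)$. As $S_0$ has zero diagonal, these matrices are
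$$S_0+t_\pm Z=t_\pm\,(a,\varepsilon_\pm b)^T(a,\varepsilon_\pm b),\qquad a=\sqrt{z_{11}},\quad b=\sqrt{z_{22}},$$
with signs $\varepsilon_\pm$. Their difference has rank two, so the signs differ, and one of them is $+1$. ∎

The converse rests on an inequality for degenerate Lorentzian matrices. Its proof adapts Kadison's inequality [7] to the Lorentz cone. The last step was suggested by Hübner's formula [6] for the fidelity of $2\times2$ density matrices.

**Lemma 2.2.** *Let $\Lambda$ be Lorentzian, and let $s,t$ be the indicator vectors of a partition $I\sqcup J$ of $\{1,\dots,n\}$. Suppose $\Lambda s=\Lambda t$ and $\Lambda(s,t)=1$. If $x$ is supported on $I$ and $y$ on $J$, then*
$$\Lambda(x^2+y^2)\ge4\Lambda(x,y)^2.$$

*Proof.* Put $v=\Lambda s$, so that $v\cdot s=v\cdot t=1$. The matrix $vv^T-\Lambda$ is positive semidefinite, and it annihilates $s$ and $t$. Hence there are vectors $w_i\in\mathbb R^n$ with
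$$\lambda_{ij}=v_iv_j(1-w_i\cdot w_j),\qquad |w_i|<1,\qquad \sum_{i\in I}v_iw_i=\sum_{j\in J}v_jw_j=0.$$
Equip $\mathbb R\times\mathbb R^n$ with the form $[(a_0,a),(b_0,b)]=a_0b_0-a\cdot b$. Its pullback under $\phi(h)=\sum_i h_iv_i(1,w_i)$ is $\Lambda$. Write $\phi(x)=(a_0,a)$ and $\phi(y)=(b_0,b)$. The vectors
$$A=(a_0^2+|a|^2,\,2a_0a),\qquad B=(b_0^2+|b|^2,\,2b_0b)$$
lie in the cone $C=\{(c_0,c):c_0\ge|c|\}$.

We claim that $\phi(x^2)-A\in C$. Given a unit vector $e$, choose a unit vector $e'\perp e$ with $a\in\operatorname{span}(e,e')$. The numbers $v_i(1+w_i\cdot e)$ form a probability measure on $I$. For this measure, the function $g_i=(w_i\cdot e')/(1+w_i\cdot e)$ is orthogonal to the constants. Its squared norm is at most $\sum_{i\in I}v_i(1-w_i\cdot e)=1$. Bessel's inequality gives
$$\sum_{i\in I}v_i(1+w_i\cdot e)x_i^2\ \ge\ (a_0+a\cdot e)^2+(a\cdot e')^2=a_0^2+|a|^2+2a_0\,a\cdot e.$$
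This holds for all $e$, which proves the claim. Likewise $\phi(y^2)-B\in C$.

The form is nonnegative on $C\times C$, and $[A,A]=(a_0^2-|a|^2)^2$. Therefore
$$
\begin{aligned}
\Lambda(x^2+y^2)&\ge[A+B,A+B]\ \ge\ 2(a_0^2-|a|^2)(b_0^2-|b|^2)+2[A,B]\\
&=4\bigl(a_0^2b_0^2-2a_0b_0\,a\cdot b+|a|^2|b|^2\bigr)\ \ge\ 4(a_0b_0-a\cdot b)^2.
\end{aligned}
$$
The last expression is $4\Lambda(x,y)^2$. ∎

**Theorem 2.3.** *Each of $(\mathrm G_1)$ and $(\mathrm L_1)$ holds if and only if $\Lambda$ is Lorentzian. For any other weight matrix, some symmetric $U$ has exactly two best rank one approximations, and they are transposes of each other.*

*Proof.* Lorentzian matrices have both properties by Proposition 2.1. Suppose the second largest eigenvalue $\kappa$ of $\Lambda$ is positive. Let $\theta$ be the maximum of
$$\sqrt{\Lambda(s)\Lambda(t)}\,\big/\,\Lambda(s,t)$$
over nonzero nonnegative vectors $s,t$ with disjoint supports. An eigenvector for $\kappa$ is orthogonal to the Perron vector, so it equals $s-t$ for such a pair. For that pair,
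$$\Lambda(s)-\Lambda(s,t)=\kappa|s|^2,\qquad\Lambda(t)-\Lambda(s,t)=\kappa|t|^2. \tag{2.2}$$
Hence $\theta>1$.

Now let $s,t$ attain $\theta$, with supports $I,J$. By restriction we may assume $I\sqcup J=\{1,\dots,n\}$. Define $\Lambda'$ by dividing the $I\times I$ and $J\times J$ blocks of $\Lambda$ by $\theta$. After scaling, $s,t$ are indicator vectors and $\Lambda'(s)=\Lambda'(t)=\Lambda'(s,t)=1$. For $h$ supported on $I$, $k$ supported on $J$, and small $\epsilon$, maximality gives
$$\Lambda'(s+\epsilon h,\,t-\epsilon k)^2-\Lambda'(s+\epsilon h)\,\Lambda'(t-\epsilon k)\ge0 .$$
The coefficient of $\epsilon$ is $2\Lambda'(h+k,t-s)$. It must vanish, so $\Lambda's=\Lambda't=:v$. If $v\cdot h=v\cdot k=0$, then the coefficient of $\epsilon^2$ is $-\Lambda'(h+k)$, so $\Lambda'(h+k)\le0$. These vectors $h+k$ and the kernel vector $s-t$ span $v^\perp$. Thus $\Lambda'$ is Lorentzian, and Lemma 2.2 applies to it.

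Take $U=st^T+ts^T$. Any vector $z$ splits as $x+y$ along $I\sqcup J$, and
$$\|\pm zz^T-U\|_{\Lambda'}^2=\Lambda'(x^2+y^2)\mp4\Lambda'(x,y)+2\ \ge\ (2\Lambda'(x,y)\mp1)^2+1\ \ge\ 1.$$
Since $\Lambda'$ satisfies $(\mathrm G_1)$, every $X$ of rank at most one obeys
$$\|X-U\|_\Lambda^2\ge\|X-U\|_{\Lambda'}^2\ge1.$$
If the left side is $1$, then both diagonal blocks of $X$ vanish. The rank condition then forces one off-diagonal block to vanish. That block contributes $1$ to the objective, so the other block agrees with $U$. The global minima are therefore $st^T$ and $ts^T$. They are strict and nonsymmetric. ∎

We turn to tensors. Let $\Lambda$ be a symmetric tensor of order $d\geq 2$ with positive entries, and define $\|\cdot\|_\Lambda$ entrywise as in (1.1). We use two facts about the polynomial
$$p_\Lambda(s)=\sum\lambda_{i_1\cdots i_d}\,s_{i_1}\cdots s_{i_d}.$$
First, $p_\Lambda$ is Lorentzian if and only if every matrix obtained from $\Lambda$ by fixing $d-2$ indices is Lorentzian [3, Definition 2.6 and Theorem 2.25]. Second, in that case, contracting $\Lambda$ with any $d-2$ nonzero nonnegative vectors gives a Lorentzian matrix [3, Corollary 2.11]. Mixed volumes of full-dimensional convex bodies are examples of such weights [3, §4.1].

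**Theorem 2.4.** *The following are equivalent.*

1. *The polynomial $p_\Lambda$ is Lorentzian.*
2. *For every partition of the $d$ modes, each tensor $U$ that is symmetric within every part has a best rank one approximation, in the norm $\|\cdot\|_\Lambda$, with the same symmetry.*

*Proof.* Suppose the slice of $\Lambda$ at $(i_3,\dots,i_d)$ is not Lorentzian. Let $U'$ be the matrix that Theorem 2.3 provides for this slice, and put $U=U'\otimes e_{i_3}\otimes\cdots\otimes e_{i_d}$. As in the restriction argument, every global minimum is supported on that slice. So none is symmetric in the first two modes.

Now assume (1), and let $U\neq0$ be symmetric in the first $k$ modes. Let $c\,x_1\otimes\cdots\otimes x_d$ be a global minimum. We make the first $k$ factors equal without changing the others. Doing this for one part at a time proves (2).

Rescale so that $\ell(x_1)=\dots=\ell(x_k)=1$ for some linear form $\ell$, and let $K$ be the convex hull of $x_1,\dots,x_k$. Consider the tuples $(z_1,\dots,z_k)\in K^k$ for which a multiple of $z_1\otimes\cdots\otimes z_k\otimes x_{k+1}\otimes\cdots\otimes x_d$ is a global minimum. They form a nonempty compact set. Choose a tuple that minimizes $\max_i|z_i|$ and, subject to this, the number of indices attaining the maximum.

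If the $z_i$ are not all equal, we may assume that $|z_1|$ is maximal and $z_2\ne z_1$. These two vectors are linearly independent, since $\ell=1$ on $K$. Fixing the other factors leaves an instance of (1.1) with symmetric data. Its weight matrix is the contraction of $\Lambda$ with the squares of those factors, so it is Lorentzian. By Proposition 2.1, we can replace both $z_1$ and $z_2$ by a point $z$ of the open segment between them. Then $|z|<|z_1|$, which contradicts our choice. ∎

Unit weights give $p_\Lambda=(s_1+\dots+s_n)^d$, so Theorem 2.4 contains Banach's theorem. The converse uses partially symmetric data. We do not claim that fully symmetric data alone force $p_\Lambda$ to be Lorentzian when $d\ge3$.

## 3. Singular Matrices

In this section $r=n-1$. We parametrize by the kernel, as in [9]. For $z\neq0$, the unique closest matrix to $U$ that annihilates $z$ is
$$X(z)=U-M*\bigl(w(z)z^T\bigr),\qquad\text{where } w(z)_i=\frac{(Uz)_i}{(Mz^2)_i}.$$
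Its squared distance to $U$ is
$$f(z)=\sum_i\frac{(Uz)_i^2}{(Mz^2)_i}=\max_{w\in\mathbb R^n}\bigl(2w^TUz-M(w^2,z^2)\bigr). \tag{3.1}$$

Let $X$ be a local minimum of (1.1), and let $0\ne y\in\ker X$. Then $X=X(y)$ by convexity. Since $X(z)$ is continuous, $y$ is a local minimum of $f$, and it is global if $X$ is. Put $x=w(y)$. The definition of $x$ and the equation $\nabla f(y)=0$ give
$$Uy=x*My^2,\qquad Ux=y*Mx^2,\qquad f(y)=M(x^2,y^2). \tag{3.2}$$
This is the weighted duality of [11, §2] in corank one. If $X$ is not symmetric, then $x$ and $y$ are linearly independent. We shall look for a better kernel vector in their span.

Fix linearly independent $x,y$, and set $\alpha=Mx^2$, $\beta=My^2$ and $\gamma=M(x*y)$. The quadratic polynomial
$$\alpha_j\zeta^2-2\gamma_j\zeta+\beta_j=\sum_k\mu_{jk}(y_k-\zeta x_k)^2$$
is positive on $\mathbb R$. Let $\zeta_j=m_j+\mathrm i\sigma_j$ be its root in the upper half plane, so that
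$$\gamma_j=\alpha_jm_j,\qquad\sqrt{\alpha_j\beta_j-\gamma_j^2}=\alpha_j\sigma_j.$$
Finally, put $\rho_j=y_j-m_jx_j$.

**Lemma 3.1.** *If $M$ is positive definite, then* $\displaystyle\sum_j\alpha_j\Bigl(\sigma_jx_j^2-\frac{\rho_j^2}{\sigma_j}\Bigr)>0$.

*Proof.* We write the sum as $\sum\mu_{jk}K_{jk}$ and bound $K+K^T$ from below, entry by entry, by a positive semidefinite matrix. Define
$$N_{jk}=\rho_j(y_k-m_jx_k)+\sigma_j^2x_jx_k,\qquad\omega_{jk}=x_jy_k-x_ky_j,$$
$$K_{jk}=\frac{N_{jk}^2}{2\sigma_j^3}+\frac{\omega_{jk}^2}{2\sigma_j}+\frac{2\omega_{jk}x_k\rho_j}{\sigma_j}.$$
For fixed $j$, let $\eta_k=y_k-m_jx_k$. Then $\omega_{jk}=x_j\eta_k-\rho_jx_k$, and
$$\sum_k\mu_{jk}x_k^2=\alpha_j,\qquad\sum_k\mu_{jk}x_k\eta_k=0,\qquad\sum_k\mu_{jk}\eta_k^2=\alpha_j\sigma_j^2.$$
So each of the first two terms of $K_{jk}$ contributes $\alpha_j(\rho_j^2+\sigma_j^2x_j^2)/(2\sigma_j)$ to $\sum_k\mu_{jk}K_{jk}$. The third contributes $-2\alpha_j\rho_j^2/\sigma_j$. Hence $\sum_{j,k}\mu_{jk}K_{jk}$ is the sum in the lemma.

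Next put $g_j=y_j-\zeta_jx_j=\rho_j-\mathrm i\sigma_jx_j$ and
$$P_{jk}=\frac{2}{\sigma_j\sigma_k}\operatorname{Re}\frac{\mathrm i\,(g_j\bar g_k)^2}{\zeta_j-\bar\zeta_k}.$$
The matrix $P$ is positive semidefinite, because
$$\frac{\mathrm i}{\zeta_j-\bar\zeta_k}=\int_0^\infty e^{\mathrm it\zeta_j}\,\overline{e^{\mathrm it\zeta_k}}\,dt.$$
It is nonzero, because $P_{jj}=|g_j|^4/\sigma_j^3$. Thus $\sum\mu_{jk}P_{jk}>0$. As all $\mu_{jk}$ are positive, it remains to show that
$$P_{jk}\le K_{jk}+K_{kj}. \tag{3.3}$$

Let $\delta=\zeta_j-\bar\zeta_k$ and $\tau=\operatorname{Im}\delta=\sigma_j+\sigma_k$. Write $g_j\bar g_k=a+b\delta$ with $a,b$ real. Comparing real and imaginary parts gives
$$b\tau=\sigma_kx_k\rho_j-\sigma_jx_j\rho_k,\qquad a\tau=\sigma_kN_{jk}+\sigma_jN_{kj}.$$
In these terms,
$$P_{jk}=\frac2{\sigma_j\sigma_k}\Bigl(\frac{a^2\tau}{|\delta|^2}-b^2\tau\Bigr)\le\frac{2a^2}{\sigma_j\sigma_k\tau}-\frac{2b^2\tau}{\sigma_j\sigma_k}.$$
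By $4\sigma_j\sigma_k\le\tau^2$ and the Cauchy–Schwarz inequality,
$$\frac{2a^2}{\sigma_j\sigma_k\tau}\le\frac1{2\tau}\Bigl(\frac{N_{jk}}{\sigma_j}+\frac{N_{kj}}{\sigma_k}\Bigr)^2\le\frac{N_{jk}^2}{2\sigma_j^3}+\frac{N_{kj}^2}{2\sigma_k^3}.$$
By $-b^2\le\omega_{jk}^2/4+b\,\omega_{jk}$ and $\omega_{kj}=-\omega_{jk}$,
$$-\frac{2b^2\tau}{\sigma_j\sigma_k}\le\frac{\omega_{jk}^2}{2\sigma_j}+\frac{\omega_{kj}^2}{2\sigma_k}+\frac{2\omega_{jk}x_k\rho_j}{\sigma_j}+\frac{2\omega_{kj}x_j\rho_k}{\sigma_k}.$$
Adding the last two inequalities proves (3.3). ∎

To construct counterexamples, we merge indices. The next lemma holds in every corank.

**Lemma 3.2.** *Let $s_1,\dots,s_k$ be nonzero nonnegative vectors with disjoint supports, and let $\Lambda'$ be the $k\times k$ matrix with entries $1/M(s_a,s_b)$. If $1\le c<k$ and $\Lambda$ satisfies $(\mathrm G_{n-c})$, then $\Lambda'$ satisfies $(\mathrm G_{k-c})$.*

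*Proof.* Let $R$ be the $n\times k$ matrix whose columns are the entrywise square roots of the $s_a$. The Cauchy–Schwarz inequality on each block gives $\|R^TER\|_{\Lambda'}\le\|E\|_\Lambda$. Every $k\times k$ matrix has the form $R^TER$ for some $E$ that attains equality.

Complete $R$ to an invertible matrix $\hat R$. Given a symmetric $k\times k$ matrix $U'$, define $U_t$ by $\hat R^TU_t\hat R=U'\oplus t\,\mathrm{Id}_{n-k}$. For bounded $E$ and large $t$, the corank of $U_t+E$ equals that of a Schur complement
$$U'+R^TER+O(1/t). \tag{3.4}$$
The error term does not depend on the upper left block of $\hat R^TE\hat R$.

Let $\delta$ be the $\Lambda'$-distance from $U'$ to the matrices of corank at least $c$. Choose $E$ of norm $\delta$ such that $U'+R^TER$ has corank at least $c$. Changing the upper left block of $\hat R^TE\hat R$ by $O(1/t)$ cancels the error in (3.4). So $U_t$ is within $\delta+O(1/t)$ of a matrix of corank at least $c$. By hypothesis, such a matrix $U_t+E_t$ can be chosen symmetric. Let $E_\infty$ be a limit point of $E_t$ as $t\to\infty$. By (3.4), the symmetric matrix $U'+R^TE_\infty R$ has corank at least $c$. Its distance to $U'$ is at most $\delta$. ∎

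**Theorem 3.3.** *Property $(\mathrm G_{n-1})$ holds if and only if $M$ is positive semidefinite. If $M$ is positive definite, then every nearest singular matrix to a symmetric matrix is symmetric.*

*Proof.* Let $M$ be positive definite, and suppose $X$ is a nonsymmetric global minimum. Take $x,y$ as in (3.2). Then
$$
\begin{aligned}
f(x-ty)-f(y)&=\sum_j\left(\frac{(\alpha_jy_j-t\beta_jx_j)^2}{\alpha_j-2\gamma_jt+\beta_jt^2}-\beta_jx_j^2\right)\\
&=\sum_j\frac{\alpha_j^2y_j^2-\alpha_j\beta_jx_j^2+2t\beta_jx_j(\gamma_jx_j-\alpha_jy_j)}{\alpha_j-2\gamma_jt+\beta_jt^2}.
\end{aligned}
$$
For a polynomial $\ell$ of degree at most one,
$$\lim_{T\to\infty}\int_{-T}^T\frac{\ell(t)\,dt}{\alpha_j-2\gamma_jt+\beta_jt^2}=\frac{\pi\,\ell(\gamma_j/\beta_j)}{\alpha_j\sigma_j}.$$
At $t=\gamma_j/\beta_j$, the $j$th numerator equals $\alpha_j^2(\rho_j^2-\sigma_j^2x_j^2)$. Lemma 3.1 now gives
$$\lim_{T\to\infty}\int_{-T}^T\bigl(f(x-ty)-f(y)\bigr)\,dt=\pi\sum_j\alpha_j\Bigl(\frac{\rho_j^2}{\sigma_j}-\sigma_jx_j^2\Bigr)<0.$$
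So $f(x-ty)<f(y)$ for some $t$, a contradiction.

If $M$ is positive semidefinite, apply this to $M+\epsilon\,\mathrm{Id}$. The resulting symmetric minima stay bounded as $\epsilon\to0$, and any limit point is a symmetric global minimum for $\Lambda$.

Finally, suppose $M$ has a negative eigenvalue. As in (2.2), an eigenvector splits as $s-t$ with $M(s)<M(s,t)$ and $M(t)<M(s,t)$. The $2\times2$ matrix $\Lambda'$ that Lemma 3.2 attaches to $s,t$ is then positive definite. It fails $(\mathrm G_1)$ by Theorem 2.3, so $\Lambda$ fails $(\mathrm G_{n-1})$. ∎

The better kernel vector in this proof may be far from $y$. Local minima obey a different criterion.

**Theorem 3.4.** *Property $(\mathrm L_{n-1})$ holds if and only if*
$$\sum_{i,j}\mu_{ij}\operatorname{tr}(A_iA_jA_iA_j)\ge0\quad\text{for all real traceless $2\times2$ matrices }A_1,\dots,A_n. \tag{3.5}$$

*Proof.* We parametrize the tuples in (3.5) by $x,y,w\in\mathbb R^n$, setting
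$$A_i=\begin{bmatrix}x_i&w_i-x_i\\x_i+y_i&-x_i\end{bmatrix}.$$
With $z=x+y$, we have $\det A_i=x_iy_i-w_iz_i$ and $\operatorname{tr}(A_iA_j)=w_iz_j+w_jz_i-x_iy_j-x_jy_i$. The Cayley–Hamilton Theorem gives
$$\operatorname{tr}(A_iA_jA_iA_j)=(\operatorname{tr}A_iA_j)^2-2\det A_i\det A_j. \tag{3.6}$$
Expanding, we find that half the sum in (3.5) equals
$$M(x^2,y^2)-2w^T\bigl(y*Mx^2+x*My^2\bigr)+M(w^2,z^2). \tag{3.7}$$

Assume (3.5), and let $X$ be a nonsymmetric local minimum, with $x,y$ as in (3.2). Since (3.7) is nonnegative for all $w$, formula (3.1) gives $f(x+y)\le f(y)$. The equations (3.2) and the function $f$ are unchanged under $(x,y)\mapsto(cx,y/c)$ and $(U,x)\mapsto(-U,-x)$. Hence $f(y+tx)\le f(y)$ for all real $t$. Furthermore $Xx\ne0$, because
$$y^TXx=M(x^2,y^2)-M(x*y)=\tfrac12\sum_{i,j}\mu_{ij}(x_iy_j-x_jy_i)^2>0.$$
So $X(y+tx)\neq X$ for $t\ne0$. Letting $t\to0$ shows that $X$ is not strict.

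Now assume that (3.7) is negative somewhere. After a perturbation, all $z_i$ are nonzero. Replacing $A_i$ by $A_i/z_i$ and $\mu_{ij}$ by $\mu_{ij}z_i^2z_j^2$ is a scaling of the weights, so we may assume $x+y=\mathbf 1$. Put $v=M\mathbf 1$ and
$$D_i(\xi)=\sum_j\mu_{ij}(\xi_i-\xi_j)^2,\qquad\Psi(\xi)=\sum_i\frac{D_i(\xi)^2}{v_i}-\frac12\sum_{i,j}\mu_{ij}(\xi_i-\xi_j)^4.$$
With $h=w-x*y$, we have $\det A_i=-h_i$ and $\operatorname{tr}(A_iA_j)=h_i+h_j-(x_i-x_j)^2$. By (3.6), the quantity (3.7) equals
$$\sum_iv_i\bigl(h_i-D_i(x)/v_i\bigr)^2-\Psi(x).$$
Thus $\Psi(x)>0$. Since $\Psi$ is invariant under adding multiples of $\mathbf 1$, there is $\xi_0\in\mathbf 1^\perp$ with $\Psi(\xi_0)>0$.

Choose a symmetric matrix $Q$ with $Q\mathbf 1=0$ and $2Q\xi_0=-\nabla\Psi(\xi_0)$. Then $\xi_0$ is a critical point of $\Psi(\xi)+\xi^TQ\xi$ on $\mathbf 1^\perp$. By Euler's identity, the second derivative there in the direction $\xi_0$ is $8\Psi(\xi_0)>0$. We add to $Q$ a large positive semidefinite matrix with kernel $\operatorname{span}(\mathbf 1,\xi_0)$. This makes $\xi_0$ a nondegenerate local minimum.

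Consider the data matrix $U_0=2M-\operatorname{diag}(v)$, with associated functions $f_0$ and $w_0$. From $z_i(U_0z)_i=(Mz^2)_i-D_i(z)$ we obtain, for $z$ near $\mathbf 1$,
$$f_0(z)=M(\mathbf 1)+\sum_i\frac{D_i(z)^2}{z_i^2\,(Mz^2)_i}-\frac12\sum_{i,j}\mu_{ij}\frac{(z_i-z_j)^4}{z_i^2z_j^2}.$$
Here we used $a^4+b^4-2(a-b)^2(a^2+b^2)=2a^2b^2-(a-b)^4$. We also have $w_0(\mathbf 1+\epsilon\xi)=\mathbf 1-\epsilon\xi+O(\epsilon^2)$. For the perturbed data $U=U_0-\frac12\epsilon^2Q$, it follows that
$$f(\mathbf 1+\epsilon\xi)=M(\mathbf 1)+\epsilon^4\bigl(\Psi(\xi)+\xi^TQ\xi+O(\epsilon)\bigr),$$
where the expression in parentheses is analytic in $(\epsilon,\xi)$.

For small $\epsilon>0$, the Implicit Function Theorem gives a nondegenerate local minimum $y=\mathbf 1+\epsilon\xi_0+O(\epsilon^2)$ of $f$ on projective space. The vector $w(y)=\mathbf 1-\epsilon\xi_0+O(\epsilon^2)$ is not parallel to $y$, so $X(y)$ is not symmetric. As $\epsilon\to0$, the matrix $X(y)$ tends to $M-\operatorname{diag}(v)$, the negative Laplacian of a connected weighted graph. So $X(y)$ has rank $n-1$, and every singular matrix near it has its kernel near $y$. Hence $X(y)$ is a strict local minimum of (1.1). ∎

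Recall that a matrix is *completely positive* if it is a sum of matrices $cc^T$ with $c$ nonnegative.

**Corollary 3.5.** *If $M$ is completely positive, then $(\mathrm L_{n-1})$ holds. Property $(\mathrm L_{n-1})$ implies $(\mathrm G_{n-1})$, and the two are equivalent if and only if $n\le4$.*

*Proof.* For the first claim it suffices to verify (3.5) for $M=cc^T$. Absorbing $\sqrt{c_i}$ into $A_i$, we may take $c=\mathbf 1$. Let $G_{ij}=\operatorname{tr}(A_iA_j)$. By (3.6), the sum is $\operatorname{tr}(G^2)-\frac12(\operatorname{tr}G)^2$. This is nonnegative because $G$ has at most two positive eigenvalues and at most one negative eigenvalue.

Given $h\in\mathbb R^n$, take
$$A_i=\sqrt{h_i}\begin{bmatrix}1&0\\0&-1\end{bmatrix}\ \text{ if }h_i\ge0,\qquad A_i=\sqrt{-h_i}\begin{bmatrix}0&1\\1&0\end{bmatrix}\ \text{ if }h_i<0.$$
The sum in (3.5) is then $2M(h)$, so (3.5) forces $M$ to be positive semidefinite. For $n\le4$, every positive semidefinite matrix with nonnegative entries is completely positive [10]. This gives the equivalence.

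For $n=5$ we use a variant of Horn's copositive form [5]. Let $\Lambda=\operatorname{circ}(3,5,150,150,5)$ and $\theta_k=2\pi k/5$. The eigenvalues $1+1.2\cos\theta_k+0.04\cos2\theta_k$ of $3M$ all exceed $0.04$, so $M$ is positive definite. Take
$$A_k=\begin{bmatrix}\cos\theta_k&\sin\theta_k+b\\\sin\theta_k-b&-\cos\theta_k\end{bmatrix},\qquad b^2=\cos\theta_1,$$
and put $a=2(1-b^2)^2\approx0.955$. For indices at cyclic distance $0,1,2$, the trace (3.6) equals $a,\,-a,\,5-a$. The sum in (3.5) is $(5-6a)/15<0$. For $n>5$, repeat a row and column of $\Lambda$, and take the additional $A_k$ to be zero. ∎

## 4. Intermediate Ranks

Some weights preserve symmetry in every rank. The next observation is a direct consequence of the standard majorization step for weighted least squares [8].

**Proposition 4.1.** *Suppose there is a positive vector $v$ with $\lambda_{ij}=v_iv_j$ for $i\ne j$ and $\lambda_{ii}\le v_i^2$ for all $i$. Then $(\mathrm G_r)$ holds for all $r$.*

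*Proof.* Scale so that $v=\mathbf 1$, and let $X$ be a global minimum. Up to an additive constant, the function
$$Y\mapsto\|Y-U\|_\Lambda^2+\sum_i(1-\lambda_{ii})(y_{ii}-x_{ii})^2$$
is the unweighted squared distance from $Y$ to a symmetric matrix. So it has a symmetric minimizer $Y$ among the matrices of rank at most $r$. Comparing with its value at $X$ gives $\|Y-U\|_\Lambda\le\|X-U\|_\Lambda$. ∎

Now suppose the indices fall into groups of size at least two, and $\lambda_{ij}$ depends only on the groups of $i$ and $j$. For such block weights, symmetry in an intermediate rank survives only when the problem is a rescaling of the unweighted one.

**Theorem 4.2.** *Let $2\le r\le n-2$, and suppose every row of $\Lambda$ occurs at least twice. Then $(\mathrm G_r)$ holds if and only if $\Lambda$ has rank one.*

*Proof.* Weights of rank one are covered by Proposition 4.1. Otherwise $\lambda_{ii}\lambda_{jj}\neq\lambda_{ij}^2$ for some $i,j$. Let rows $i',j'$ be further copies of rows $i,j$. Restrict to a principal submatrix of size $r+2$ that contains these four indices, so that the corank is $2$. After scaling, the entries of $M$ equal $1$ within each of the pairs $\{i,i'\}$ and $\{j,j'\}$, and they equal some $\kappa\ne1$ between the pairs.

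Apply Lemma 3.2 with $c=2$ to the vectors $e_i$, $e_j$ and $(e_{i'}+e_{j'})/2$. If $(\mathrm G_r)$ held, then $(\mathrm G_1)$ would hold for
$$\Lambda'=\begin{bmatrix}1&1/\kappa&h\\1/\kappa&1&h\\h&h&h\end{bmatrix},\qquad h=\frac2{1+\kappa}.$$
On the span of $(\frac12,\frac12,0)$ and $(0,0,1)$, this form has the Gram matrix
$$\begin{bmatrix}(1+\kappa)/(2\kappa)&h\\h&h\end{bmatrix}.$$
It is positive definite because $(1+\kappa)^2>4\kappa$. So $\Lambda'$ is not Lorentzian, which contradicts Theorem 2.3. ∎

Theorems 2.3, 3.3 and 4.2 decide $(\mathrm G_r)$ in every rank for block weights. For arbitrary weights, Lemma 3.2 and Theorem 2.3 give necessary conditions, and Proposition 4.1 gives a sufficient one. The smallest case in which we do not know the exact answer is $n=4$, $r=2$.
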